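\documentclass[10pt,a4paper]{article}
\usepackage[margin=23mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,capitalise,noabbrev]{cleveref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\wt}{wt}

\title{A Short Proof of Block-MAP Achievability for\\
$(\ell,3,3)$ MacKay--Neal Codes on DNA Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kasai's theorem on MacKay--Neal (MN) codes for the quaternary insertion--deletion--substitution channel. The theorem concerns the $(\ell,3,3)$ socket ensemble with fixed $\ell\ge4$, one transmitted bit set to zero, and a known uniform offset. Its rate converges to $6/\ell$ bits per nucleotide. When $6/\ell$ is strictly smaller than the symmetric information rate of a fixed number of independent reads, block maximum a posteriori decoding of a strand of length $n$ has average error $O(1/n)$, punctured bits included. The earlier proof imports a two-variable parity entropy inequality and a minimum-distance estimate; ours imports neither. The main step replaces the biases of two bits by their geometric mean while keeping their probability of disagreement, which cannot increase their mutual information. This reduces the ensemble analysis to an elementary inequality in one variable. A single resulting bound yields both the error estimate and the rate, and the channel is handled by one application of Chebyshev's inequality.
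\end{abstract}

\section{Introduction}
A read of a stored DNA strand differs from the strand by insertions, deletions, and substitutions (IDS), and the receiver is not told where they occurred. In the model of~\cite{Maarouf2023}, each nucleotide is corrupted independently, and several independent reads of one identified strand are decoded together. The benchmark for independent and identically distributed (iid) uniform inputs is the symmetric information rate (SIR), the limiting mutual information per nucleotide between the strand and its reads.

Coding theorems for synchronization channels go back to Dobrushin~\cite{Dobrushin1967}. Among structured codes, watermark constructions give practical decoders~\cite{DaveyMacKay2001}, and polar codes with guard bands provably achieve information rates of binary deletion and IDS channels~\cite{Tal2022,PfisterTal2021}. MacKay--Neal (MN) codes are sparse-graph codes in which some variables are punctured, that is, not transmitted~\cite{MacKay1999}. Kasai showed that the $(\ell,3,3)$ MN ensemble with $\ell\ge4$ is reliable under maximum a posteriori (MAP) decoding on every binary-input memoryless symmetric channel of capacity above $3/\ell$~\cite{KasaiMAP2026}, and then obtained the corresponding theorem for DNA reads~\cite{KasaiDNA2026}.

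This paper gives a simpler proof of the DNA theorem, with the same hypotheses and conclusions. It uses no result of~\cite{KasaiMAP2026,KasaiDNA2026} and assumes only textbook facts.

\subsection{Main theorem: reliability below the SIR}
A strand of $n$ nucleotides carries $N=2n$ transmitted bits. The code also has $K=3N/\ell$ punctured bits and $N$ checks. An extended word consists of the punctured and transmitted bits together. \Cref{sec:model} gives the precise definitions.

\begin{theorem}[{Kasai~\cite[Thm.~1]{KasaiDNA2026}}]\label{thm:main}
Let the integers $\ell\ge4$ and $t\ge1$ and the channel parameters of \cref{def:channel} be fixed, and let $J_t$ be the SIR of $t$ conditionally independent reads. For the ensemble of \cref{def:ensemble}, which has one fixed transmitted bit and a known uniform offset, the following hold as $n\to\infty$ with $6n/\ell\in\mathbb Z$.
\begin{enumerate}
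\item[(i)] The actual transmitted rate $r_n(G)$ converges to $r_\star=6/\ell$ in probability and in $L^1$.
\item[(ii)] If $r_\star<J_t$, the block-MAP error for the full extended word, averaged over graph, offset, uniform extended codeword, and channel, is $O(1/n)$.
\item[(iii)] If $r_\star<J_t$, some deterministic sequence of graphs and offsets has rate tending to $r_\star$ and message-average block error $O(1/n)$.
\end{enumerate}
\end{theorem}

The implied constants depend on $\ell$, $t$, and the channel. As in~\cite{KasaiDNA2026}, nothing is asserted about the case $r_\star=J_t$ or about efficient decoding.

\subsection{Comparison with the earlier proof}
We keep the strategy of~\cite{KasaiDNA2026}. The reads determine a small list of inputs, the offset makes this list independent of the graph, and a first-moment bound excludes wrong codewords from it. The simplifications lie in how these steps are carried out.

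The ensemble analysis in~\cite{KasaiDNA2026} rests on a two-variable entropy inequality for six bits of even parity~\cite[Lemma~1]{KasaiMAP2026}. The proof of that inequality first cuts down the domain by symmetry and boundary estimates. It then uses a monotonicity theorem for quotients of power series to place all interior stationary points on the diagonal. On the diagonal it uses a second-derivative bound certified by Bernstein coefficients in one range, and a power series in the other. For the DNA theorem the resulting exponent must also be strictly negative, which takes a further analysis of equality cases and a semicontinuity argument~\cite[Lemma~4]{KasaiDNA2026}.

Like~\cite{KasaiMAP2026}, we pass to the diagonal and treat two ranges there. We reach the diagonal, however, by a direct comparison involving only two bits (\cref{lem:equalize}), so no stationary points have to be located. The remaining inequality (\cref{lem:scalar}) follows from two Taylor terms and the concavity of $h+h^2$, where $h$ is binary entropy. It needs the value of $h$ at two points, and it is already strict where strictness is required. The comparison and its use in \cref{lem:word} are the main contribution of this paper.

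Three other steps become shorter or disappear. First, the minimum-distance estimate of~\cite[Lemma~8]{KasaiMAP2026} is not needed. Only words whose two parts are both nearly zero, and their complements, need separate treatment, and a pairing count handles them. Second, weighting the possible cuts of the reads removes the length cutoff and the partition count of~\cite[Def.~5 and Lemma~2]{KasaiDNA2026}. Third, the rate follows by applying the decoding estimate to a subspace, in place of the separate enumeration in~\cite[App.~A]{KasaiDNA2026}. That appendix also gives a speed of convergence for the rate, which is not part of the theorem and which we do not reprove.

Several tools are borrowed from earlier work. First-moment bounds through a check polynomial are due to Gallager~\cite{Gallager1963}, and comparisons of structured ensembles with random codes appear in~\cite{ShulmanFeder1999,MillerBurshtein2001}. Random offsets are used as in~\cite{BennatanBurshtein2004}. Pairing bounds for small weights are standard and are applied to MN-type ensembles in~\cite{KasaiGV2026}. Paying for hidden block boundaries follows~\cite{FertonaniDuman2010,Dalai2011}, and our weights on block lengths act as a universal code for the integers~\cite{Elias1975}. The mutual information of two bits has been studied as a function of their correlation at fixed marginals in, for example,~\cite{Hall2013}.

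\subsection{Proof outline}
Put $R=3/\ell$. For $\eta>1-J_t/2$, \cref{sec:lists} builds from the reads a list of at most $2^{N\eta}$ inputs that misses the stored word with probability $O(1/n)$. For $\eta<1-R$, \cref{sec:counting} shows that a fixed set of this size contains the transmitted part of a nonzero extended codeword with probability $O(1/n)$. \Cref{sec:map-proof} applies the second statement twice: to a subspace, which gives the rate, and to a translate of the list, which gives the error bound.

\section{Channel, ensemble, and notation}\label{sec:model}
The channel and code are those of~\cite[Sec.~2]{KasaiDNA2026}. Entropies and $\log$ are in bits, and $\ln$ is the natural logarithm. We use the standard bounds~\cite[Example~11.1.3]{CoverThomas2006}
\begin{equation}\label{eq:binomial}
 \frac{2^{Mh(j/M)}}{M+1}\le\binom Mj\le2^{Mh(j/M)}.
\end{equation}
A fixed bijection identifies the nucleotide alphabet $\mathcal A$ with $\F^2$, and hence $\mathcal A^n$ with $\F^N$.

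\begin{definition}[IDS channel]\label{def:channel}
Let $p_I,p_D\ge0$ satisfy $p_I+p_D\le1$ and $p_I<1$, and let $p_S\in[0,1]$. The input symbols are processed in order, by independent steps. With probability $p_I$, a step outputs a uniform symbol and stays at the current input. With probability $p_D$, it moves on without output. Otherwise it outputs the current symbol and moves on; with probability $p_S$ that output is replaced by a uniformly chosen different symbol. The read is the string produced by the time the last input has been passed.
\end{definition}

Thus the input symbols independently emit words of finite mean length $\lambda=(1-p_D)/(1-p_I)$, and a read is their concatenation. Let $Y=(Y^{(1)},\ldots,Y^{(t)})$ consist of $t$ reads that are independent given the input $X$. For $X$ uniform on $\mathcal A^n$, put
\begin{equation}\label{eq:sir}
 F_n=H(X\mid Y),\qquad J_t=2-\lim_{n\to\infty}F_n/n.
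\end{equation}
Revealing where the output of the first $m$ symbols ends in each read splits the channel into two independent ones. Hence $F_{m+n}\ge F_m+F_n$, and the limit exists in $[0,2]$ by Fekete's lemma.

\begin{definition}[MN ensemble, rate, and error]\label{def:ensemble}
Let $N=2n$, $R=3/\ell$, and $K=RN\in\mathbb Z$. Take $K$ punctured variables with $\ell$ sockets each, $N$ transmitted variables with three sockets each, and $N$ checks with three sockets for each type of variable. The graph $G$ consists of two independent uniform matchings, one per type, between the $3N$ variable sockets and the $3N$ check sockets of that type. Let $A$ and $B$ be the two incidence matrices modulo two, and set
\[
 \C_{\rm ext}(G)=\{(u,v)\in\F^K\times\F^N:Au+Bv=0\},\qquad
 \C^0_{\rm ext}(G)=\{(u,v)\in\C_{\rm ext}(G):v_1=0\}.
\]
The transmitted code $\C^0(G)$ is the image of $\C^0_{\rm ext}(G)$ under $(u,v)\mapsto v$. Its actual rate is $r_n(G)=\dim\C^0(G)/n$.

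The encoder draws $(U,V)$ uniformly from $\C^0_{\rm ext}(G)$ and stores $X=V+C$, where the offset $C$ is uniform on $\F^N$ and independent of $(G,U,V)$. Knowing $G$, $C$, and $Y$, the block-MAP decoder returns a most probable value of $(U,V)$. We write $p_n(G,C)$ for its error probability given $G$ and $C$.
\end{definition}

Every check has six sockets, so $\C_{\rm ext}(G)$ contains the all-one word. No rank condition is placed on $A$ or $B$.

\section{Small lists from weighted cuts}\label{sec:lists}
The receiver does not know which part of a read came from a given input block. We sum a posterior score over all ways of cutting the reads, with weights whose total is at most one. The size bound for the list is then automatic, and the true cut alone shows that the stored word is included.

\begin{lemma}[Channel lists]\label{lem:lists}
Fix $\eta>1-J_t/2$. There are sets $\mathcal L_n(y)\subseteq\F^N$, indexed by the tuples $y$ of $t$ reads, such that $|\mathcal L_n(y)|\le2^{N\eta}$ for all $y$ and $\Prob\{X\notin\mathcal L_n(Y)\}=O(1/n)$ for uniform $X$.
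\end{lemma}
\begin{proof}
Since $F_m/m\to2-J_t<2\eta$, we can fix $m\ge1$ and $\epsilon>0$ with
\begin{equation}\label{eq:block-size}
 F_m+2t\log(m\lambda+2)\le m(2\eta-\epsilon).
\end{equation}
Split each $x\in\mathcal A^n$ into $k=\lceil n/m\rceil$ blocks $x_1,\ldots,x_k$, all of length $m$ except possibly a shorter last one. A \emph{cut} of $y$ splits each read $y^{(j)}$ into consecutive, possibly empty, pieces $z_1^{(j)},\ldots,z_k^{(j)}$. Put $z_i=(z_i^{(1)},\ldots,z_i^{(t)})$. Let $P(x_i\mid z_i)$ be the posterior probability of $x_i$ when a uniform block of that length has reads $z_i$; take it to be uniform if these reads are impossible. With $w(l)=1/((l+1)(l+2))$, define
\[
 Q(x\mid y)=\sum_{\text{cuts of }y}\ \prod_{i=1}^k\Bigl(P(x_i\mid z_i)\prod_{j=1}^t w(|z_i^{(j)}|)\Bigr),
 \qquad
 \mathcal L_n(y)=\{x:Q(x\mid y)\ge2^{-N\eta}\}.
\]
A cut is determined by the lengths of its pieces, and $\sum_{l\ge0}w(l)=1$. Therefore $\sum_xQ(x\mid y)\le1$, which gives $|\mathcal L_n(y)|\le2^{N\eta}$.

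Let $Z_i$ be the tuple of words actually emitted by the block $X_i$. Keeping only this cut gives
\[
 -\log Q(X\mid Y)\le\sum_{i=1}^k\Lambda_i,\qquad
 \Lambda_i=-\log P(X_i\mid Z_i)-\sum_{j=1}^t\log w(|Z_i^{(j)}|).
\]
The variables $\Lambda_i$ are independent. For a full block, Jensen's inequality bounds $\E\Lambda_i$ by the left side of \cref{eq:block-size}. The second moments are bounded independently of $i$ and $n$. For the first term of $\Lambda_i$, this holds because $p\log^2p$ is bounded on $(0,1]$ and a block has at most $4^m$ values. For the other terms, it holds because $\log^2w(l)=O(l+1)$ and $\E|Z_i^{(j)}|\le m\lambda$. So $\sum_i\Lambda_i$ has mean at most $N\eta-n\epsilon+O(1)$ and variance $O(n)$. By Chebyshev's inequality it exceeds $N\eta$ with probability $O(1/n)$.
\end{proof}

\section{Excluding MN codewords from a small set}\label{sec:counting}
This section does not involve the channel. To a word $(u,v)\in\F^K\times\F^N$ we attach its relative Hamming weights and its biases,
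\[
 a=\wt(u)/K,\qquad b=\wt(v)/N,\qquad \alpha=1-2a,\qquad\beta=1-2b.
\]
Our bounds will reduce these to the single parameter $\gamma$, or equivalently $c$, given by
\begin{equation}\label{eq:gamma}
 \gamma=\sqrt{\max\{\alpha\beta,0\}},\qquad c=(1-\gamma)/2.
\end{equation}
Call a variable socket \emph{active} if its variable equals one. There are $3Na$ active punctured sockets and $3Nb$ active transmitted sockets.

\subsection{Words of very small weight}
\begin{lemma}[Pairing bound]\label{lem:small}
Let $\delta=10^{-5}$. The probability that $\C_{\rm ext}(G)$ contains a nonzero word with $a+b\le\delta$ is $O(1/N)$.
\end{lemma}
\begin{proof}
The active sockets of a codeword can be grouped into pairs so that both members of each pair are matched to the same check. We therefore need only consider words with $2i$ active sockets, where $i\ge1$ and $\theta:=i/N\le3\delta/2<30^{-3}$.

Such a word has $1\cdot3\cdots(2i-1)\le i^i$ pairings, by the AM--GM inequality. Fix one and expose the edges pair by pair. Given the earlier edges, the second socket of a pair reaches the check of the first with probability at most $3/(3N-2i)\le2/N$. So the word is a codeword with probability at most $(2\theta)^i$.

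All variable degrees are at least three, so the word has at most $d=\lfloor2i/3\rfloor$ ones among at most $2N$ coordinates. The number of such words is at most $\sum_{j\le d}\binom{2N}{j}\le\theta^{-d}(1+\theta)^{2N}\le\theta^{-d}e^{2i}$. The expected number of codewords with $2i$ active sockets is thus at most
\[
 (2e^2)^i\,\theta^{\lceil i/3\rceil}\le15^i\cdot\theta\cdot30^{3-i}=30^3\,i\,2^{-i}/N.
\]
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Equalizing the two biases}
The bias of a random bit $S$ is $\E(-1)^S$. The next lemma allows us to treat the punctured and transmitted parts of a word as if they had the same relative weight $c$.

\begin{lemma}[Equal biases cost the least information]\label{lem:equalize}
Let the bits $S,T$ have biases $\alpha,\beta$ with $0<\alpha\beta<1$. There are bits $S',T'$, both of bias $\gamma=\sqrt{\alpha\beta}$, such that $\Prob(S'\ne T')=\Prob(S\ne T)$ and $I(S';T')\le I(S;T)$.
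\end{lemma}
\begin{proof}
Put $\rho=1-2\Prob(S\ne T)$. The four joint probabilities are
\[
 \tfrac14\bigl(1+\rho\pm(\alpha+\beta)\bigr),\qquad
 \tfrac14\bigl(1-\rho\pm(\alpha-\beta)\bigr).
\]
They define a distribution exactly when $|\alpha+\beta|-1\le\rho\le1-|\alpha-\beta|$. Its mutual information $I_{\alpha,\beta}(\rho)$ is continuous on this interval, and in the interior
\begin{equation}\label{eq:curvature}
 I_{\alpha,\beta}''(\rho)=\frac1{2\ln2}\left[
 \frac{1+\rho}{(1+\rho)^2-(\alpha+\beta)^2}
 +\frac{1-\rho}{(1-\rho)^2-(\alpha-\beta)^2}\right].
\end{equation}
Replacing $(\alpha,\beta)$ by $(\gamma,\gamma)$ increases neither $|\alpha+\beta|$ nor $|\alpha-\beta|$. So every admissible $\rho$ stays admissible, and \cref{eq:curvature} shows that $I_{\alpha,\beta}-I_{\gamma,\gamma}$ is convex on the original interval.

At $\rho=\alpha\beta=\gamma^2$ both pairs are independent, so both mutual informations take their minimum value zero. If $|\alpha|=1$ or $|\beta|=1$, this is the only point of the interval. Otherwise it is an interior point, where the convex difference has value and derivative zero. In both cases $I_{\alpha,\beta}\ge I_{\gamma,\gamma}$ throughout the interval.
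\end{proof}

For $0\le\gamma\le1$ and $c=(1-\gamma)/2$, define the continuous function
\begin{equation}\label{eq:D}
 D(\gamma)=\min\bigl\{\log(1+\gamma^6),\ \ 1-3h(c)+7c,\ \ 1-3h(c)+0.094+5.8c\bigr\}.
\end{equation}
Note that $D(0)=0$. A nonzero word satisfies $N$ uniformly random parity checks with probability $2^{-N}$, and $D$ bounds the exponent lost by using the sparse checks instead.

\begin{lemma}[Probability of a single word]\label{lem:word}
Every word $(u,v)$ with $\gamma<1$ satisfies
\[
 \Prob\{Au+Bv=0\}\le(3N+1)^2\,2^{N(D(\gamma)-1)}.
\]
\end{lemma}
\begin{proof}
Put $M=3N$. Let $\xi,\xi'\in\F^M$ list, check by check, the values arriving at the punctured and transmitted check sockets. These vectors are independent and uniform subject to having weights $aM$ and $bM$. The word is a codeword exactly when $\xi+\xi'\in\mathcal E:=\{000,011,101,110\}^N$. By \cref{eq:binomial}, each possible value of $(\xi,\xi')$ has probability at most
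\begin{equation}\label{eq:pair-probability}
 (M+1)^2\,2^{-M(h(a)+h(b))}.
\end{equation}
This is $(M+1)^2$ times its probability when all coordinates are independent with means $a$ and $b$. Under that law the checks hold independently, each with probability $(1+\alpha^3\beta^3)/2\le(1+\gamma^6)/2$. This gives the bound for the first entry in \cref{eq:D}, and proves the lemma when $\gamma=0$.

Now let $0<\gamma<1$, and fix a possible value $z$ of $\xi+\xi'$, of weight $qM$. The numbers $a,b,q$ determine the joint empirical distribution of $(\xi,\xi')$; let $(S,T)$ have this distribution. Choosing $\xi$ separately on the zeros and on the ones of $z$ shows that at most $2^{MH(S\mid S+T)}$ pairs have sum $z$. Since $H(S\mid S+T)=h(a)+h(b)-h(q)-I(S;T)$, \cref{eq:pair-probability} and \cref{lem:equalize} give
\[
 \frac{\Prob\{\xi+\xi'=z\}}{(M+1)^2}
 \le2^{-M(h(q)+I(S;T))}
 \le2^{-M(h(q)+I(S';T'))}
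 =2^{M(H(S'\mid S'+T')-2h(c))}.
\]
Both $S'$ and $T'$ have mean $c$. Hence $q\le2c<1$ and $H(S'\mid S'+T')=q+(1-q)h(\theta)$, where $(1-q)\theta=c-q/2$. For every $\tau>0$, the weighted AM--GM inequality gives $2^{h(\theta)}\le(1+\tau)\tau^{-\theta}$, so
\[
 \frac{\Prob\{\xi+\xi'=z\}}{(M+1)^2}
 \le2^{-2Mh(c)}\,\tau^{-cM}\,(1+\tau)^{M-\wt(z)}\,(2\sqrt\tau)^{\wt(z)}.
\]
This also holds for impossible $z$. The sum over $z\in\mathcal E$ factors over the checks and yields
\begin{equation}\label{eq:tilted}
 \Prob\{Au+Bv=0\}\le(M+1)^2\bigl[2^{-6h(c)}\tau^{-3c}f(\tau)\bigr]^N,
\end{equation}
where $f(\tau)=(1+\tau)^3+12\tau(1+\tau)=1+15\tau+15\tau^2+\tau^3$.

Finally, $f(\tau)\le\nu(1+\mu\tau)^3$ for $(\nu,\mu)=(1,5)$ and for $(\nu,\mu)=(16/15,\,3.8)$. Indeed, the inequalities
\[
 (1+5\tau)^3\ge f(\tau),\qquad
 16(1+3.8\tau)^3\ge15f(\tau)+(1-21.3\tau)^2
\]
hold coefficient by coefficient. With $\tau=c/(\mu(1-c))$, the bracket in \cref{eq:tilted} is therefore at most $\nu\mu^{3c}2^{-3h(c)}$. Since $3\log5<7$, $\log(16/15)<0.094$, and $3\log3.8<5.8$, this gives the bounds for the other two entries in \cref{eq:D}.
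\end{proof}

\subsection{An inequality in one variable}
For $-1\le x\le1$, let
\begin{equation}\label{eq:series}
 \psi(x)=1-h\Bigl(\frac{1-x}2\Bigr)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\end{equation}
The coefficients are positive and sum to $\psi(1)=1$. Hence $\psi(x)\le x^2$. Also, because $\gamma^2\le|\alpha\beta|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cauchy}
 \psi(\gamma)^2\le\psi(\alpha)\psi(\beta)=(1-h(a))(1-h(b)).
\end{equation}

\begin{lemma}[Scalar inequality]\label{lem:scalar}
$D(\gamma)<\psi(\gamma)^2$ for $0<\gamma<1$.
\end{lemma}
\begin{proof}
If $\gamma\le0.64$, then $(\ln2-\frac1{12})\gamma^2<0.61\cdot0.64^2<\frac14$. The first two terms of \cref{eq:series} give
\[
 (\ln2)^2\psi(\gamma)^2\ge\frac{\gamma^4}4+\frac{\gamma^6}{12}>\gamma^6\ln2\ge(\ln2)^2\log(1+\gamma^6).
\]

Otherwise $0<c<0.18$. Since $\psi(\gamma)^2=1-3h(c)+g(c)$ with $g=h+h^2$, it suffices to show that
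\begin{equation}\label{eq:two-lines}
 g(c)>\min\{7c,\ 0.094+5.8c\}\qquad(0<c\le0.18).
\end{equation}
The function $g$ is concave on $[0,1/2]$. To see this, write $1-2c=\tanh s$. Then $h'(c)=2s/\ln2$ and $h''(c)=-4\cosh^2s/\ln2$, while $\psi(x)\le x^2$ gives $h(c)\ge1/\cosh^2s$. Using $2/\ln2<3$ and $\cosh^2s\ge1+s^2+s^4/3$, we obtain
\[
 \frac{\ln2}4\,g''(c)=\frac{2s^2}{\ln2}-(1+2h(c))\cosh^2s
 \le3s^2-2-\cosh^2s\le-\frac{(s^2-3)^2}3\le0.
\]
Now $g(0)=0$, and the values $h(0.08)=0.4021\ldots$ and $h(0.18)=0.6800\ldots$ give $g(0.08)>0.56$ and $g(0.18)>1.14$. The first line in \cref{eq:two-lines} takes the values $0$ and $0.56$ at $0$ and $0.08$. The second takes the values $0.558$ and $1.138$ at $0.08$ and $0.18$. By concavity, $g$ lies strictly above the first line on $(0,0.08]$ and strictly above the second on $[0.08,0.18]$.
\end{proof}

\subsection{From single words to arbitrary sets}
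\begin{proposition}[Small sets are avoided]\label{prop:avoid}
Fix $0\le\eta<1-R$. Uniformly over all deterministic sets $\T\subseteq\F^N$ with $|\T|\le2^{N\eta}$,
\begin{equation}\label{eq:avoid}
 \Prob\{\text{some nonzero }(u,v)\in\C^0_{\rm ext}(G)\text{ has }v\in\T\}=O(1/N).
\end{equation}
\end{proposition}
\begin{proof}
Suppose first that a nonzero word of $\C^0_{\rm ext}(G)$ has $\gamma>1-\delta$, with $\delta$ from \cref{lem:small}. Then $|1-a-b|=|\alpha+\beta|/2\ge\gamma>1-\delta$, so the relative weights of either the word or its complement sum to less than $\delta$. The complement lies in $\C_{\rm ext}(G)$, and it is nonzero because $v_1=0$. By \cref{lem:small}, this case has probability $O(1/N)$.

Next fix relative weights $a,b$ with $\gamma\le1-\delta$. At most $2^{N\sigma}$ words with these weights have $v\in\T$, where $\sigma=Rh(a)+\min\{h(b),\eta\}\le R+\eta$. Bounding the minimum by a weighted average, and using $R+\eta<1$ and \cref{eq:cauchy}, also gives
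\[
 \sigma\le Rh(a)+h(a)\eta+(1-h(a))h(b)\le1-(1-h(a))(1-h(b))\le1-\psi(\gamma)^2.
\]
By \cref{lem:word}, the expected number of codewords among these words is at most $(3N+1)^22^{-N\Delta(\gamma)}$, where
\[
 \Delta(\gamma)=\max\{\psi(\gamma)^2,\ 1-R-\eta\}-D(\gamma).
\]
This function is continuous. It is positive on $(0,1)$ by \cref{lem:scalar}, and $\Delta(0)=1-R-\eta>0$. So it has a positive minimum $\kappa$ on $[0,1-\delta]$, independent of $N$ and $\T$. All such weight pairs together contribute at most $(K+1)(N+1)(3N+1)^22^{-N\kappa}=O(1/N)$.
\end{proof}

\section{Proof of the main theorem}\label{sec:map-proof}
\begin{proof}[Proof of \cref{thm:main}]
(i) Fix $0\le\eta<1-R$ and apply \cref{prop:avoid} to a subspace $\T$ of dimension $\lfloor N\eta\rfloor$. With probability $1-O(1/n)$, the linear map $(u,v)\mapsto v+\T$ from $\C^0_{\rm ext}(G)$ to $\F^N/\T$ is injective. Then so is $(u,v)\mapsto v$. Since $\C^0_{\rm ext}(G)$ is defined by $N+1$ equations in $K+N$ unknowns, on this event
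\[
 K-1\le\dim\C^0_{\rm ext}(G)=\dim\C^0(G)\le N-\lfloor N\eta\rfloor.
\]
Thus $2R-1/n\le r_n(G)\le2(1-\eta)+1/n$ with probability tending to one. As $\eta$ can be arbitrarily close to $1-R$, we have $r_n(G)\to2R=r_\star$ in probability. Convergence in $L^1$ follows from $0\le r_n(G)\le2$.

(ii) Because $2R<J_t$, we can choose $\eta$ with $1-J_t/2<\eta<1-R$. Take the lists of \cref{lem:lists}. Given $G$, the stored word $X=V+C$ is uniform, and the reads depend on the other variables only through $X$. So $(X,Y)$ has the uniform-input law and is independent of $G$.

Consider the decoder that returns some $(u,v)\in\C^0_{\rm ext}(G)$ with $v+C\in\mathcal L_n(Y)$, and returns zero if there is none. Suppose that $X\in\mathcal L_n(Y)$ and that this decoder errs. Then $(u+U,v+V)$ is a nonzero word of $\C^0_{\rm ext}(G)$, and its transmitted part lies in $\T=X+\mathcal L_n(Y)$. Hence the event in \cref{eq:avoid} occurs for this $\T$. That event is determined by $(G,X,Y)$. Conditionally on $(X,Y)$, the set $\T$ is fixed and $G$ has its original law, so \cref{prop:avoid} bounds its probability by $O(1/n)$. For each graph and offset, no decoder has smaller block error than MAP. Therefore
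\[
 \E\,p_n(G,C)\le\Prob\{X\notin\mathcal L_n(Y)\}+O(1/n)=O(1/n).
\]

(iii) By Markov's inequality, each of the bounds
\[
 p_n(G,C)\le3\,\E\,p_n(G,C),\qquad
 |r_n(G)-r_\star|\le3\,\E|r_n(G)-r_\star|
\]
fails with probability at most $1/3$. At every admissible length, some graph and offset therefore satisfy both. By (i) and (ii), the resulting sequence has the required rate and error.
\end{proof}

\section{Conclusion}
Kasai's theorem for the $(\ell,3,3)$ MN ensemble, with $\ell\ge4$, one fixed bit, and a known uniform offset, follows from one property of the graph. With probability $1-O(1/n)$, the nonzero codewords avoid a prescribed set of transmitted words whose size exponent is fixed below $1-R$. Replacing the two biases of a word by their geometric mean reduces the proof of this property to an elementary scalar inequality. The property determines the rate, and together with the weighted-cut lists it gives block-MAP error $O(1/n)$ whenever $6/\ell<J_t$. The argument needs this strict inequality and does not address the case $6/\ell=J_t$.

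\begin{thebibliography}{99}
\small
\bibitem{Maarouf2023}
I.~Maarouf, A.~Lenz, L.~Welter, A.~Wachter-Zeh, E.~Rosnes, and A.~Graell i Amat, ``Concatenated codes for multiple reads of a DNA sequence,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~2, 2023.

\bibitem{Dobrushin1967}
R.~L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Peredachi Inf.}, vol.~3, no.~4, pp.~18--36, 1967.

\bibitem{DaveyMacKay2001}
M.~C. Davey and D.~J.~C. MacKay, ``Reliable communication over channels with insertions, deletions, and substitutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

\bibitem{Tal2022}
I.~Tal, H.~D. Pfister, A.~Fazeli, and A.~Vardy, ``Polar codes for the deletion channel: Weak and strong polarization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~4, 2022.

\bibitem{PfisterTal2021}
H.~D. Pfister and I.~Tal, ``Polar codes for channels with insertions, deletions, and substitutions,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021.

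\bibitem{MacKay1999}
D.~J.~C. MacKay, ``Good error-correcting codes based on very sparse matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

\bibitem{KasaiMAP2026}
K.~Kasai, ``MacKay--Neal codes achieve capacity under MAP decoding,'' arXiv:2610.10277, 2026.

\bibitem{KasaiDNA2026}
K.~Kasai, ``MacKay--Neal codes for DNA channels under block-MAP decoding,'' arXiv:2610.38440, 2026.

\bibitem{Gallager1963}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{ShulmanFeder1999}
N.~Shulman and M.~Feder, ``Random coding techniques for nonrandom codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.

\bibitem{MillerBurshtein2001}
G.~Miller and D.~Burshtein, ``Bounds on the maximum-likelihood decoding error probability of low-density parity-check codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~7, 2001.

\bibitem{BennatanBurshtein2004}
A.~Bennatan and D.~Burshtein, ``On the application of LDPC codes to arbitrary discrete-memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~3, 2004.

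\bibitem{KasaiGV2026}
K.~Kasai, ``Finite-degree quantum LDPC codes reaching the Gilbert--Varshamov bound,'' arXiv:2603.24588, 2026.

\bibitem{FertonaniDuman2010}
D.~Fertonani and T.~M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, 2010.

\bibitem{Dalai2011}
M.~Dalai, ``A new bound on the capacity of the binary deletion channel with high deletion probabilities,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011.

\bibitem{Elias1975}
P.~Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{Hall2013}
M.~J.~W. Hall, ``Correlation distance and bounds for mutual information,'' arXiv:1307.2697, 2013.

\bibitem{CoverThomas2006}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}
\end{document}
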